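\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand\unif{\mathrel{\overset{?}{=}}}
\newcommand\seq[1]{\overline{#1}}
\newcommand\cst[1]{\mathsf{#1}}
\newcommand\rn[1]{\textsf{#1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\stub}{stub}
\DeclareMathOperator{\ptl}{part}

\title{Full Higher-Order Unification without Type Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The complete higher-order unification procedure of Vukmirovi\'c, Bentkamp, and
Nummelin is infinitely branching, because its iteration rule guesses any number
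of bound variables of any types. We give an extension of Huet's procedure for the
simply typed $\lambda$-calculus modulo $\beta\eta$ that is complete, is finitely
branching, and makes no such guess. It represents unknown sequences of types by
row variables. Each successful leaf describes a chain of increasingly general
unifiers, and together these chains form a complete set. We also prove that
bounding the order of the guessed types is not an alternative: a single linear
third-order constraint has no complete set of unifiers whose variables have
bounded order.
\end{abstract}

\section{Introduction}

Higher-order unification asks for the substitutions under which two simply typed
$\lambda$-terms become $\beta\eta$-equivalent. Huet's preunification~\cite{huet}
answers this question up to \emph{flex-flex pairs}, in which both terms have a free
variable as their head. His search tree is finitely branching, and all the types
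it needs can be read off the problem. Some calculi, such as
$\lambda$-superposition~\cite{lamsup}, need flex-flex pairs to be solved as well.
They require a complete set of unifiers (CSU).

Jensen and Pietrzykowski (JP) showed how to enumerate a CSU~\cite{jp}.
Vukmirovi\'c, Bentkamp, and Nummelin (VBN) restricted this search considerably,
combined it with Huet's rules and with oracles for decidable fragments, and proved
that the result is still complete~\cite[Theorem~4.1]{vbn}. Both procedures depend
on the \emph{iteration} binding
\[
F\mapsto\lambda\seq x.\,H\,\seq x\,
  \bigl(\lambda\seq y.\,x_i\,(G_1\,\seq x\,\seq y)\ldots(G_m\,\seq x\,\seq y)\bigr),
\]
in which both the length of $\seq y$ and its types are arbitrary. VBN obtain finite
branching in a pragmatic variant, which omits iteration and is incomplete.

We design a procedure (Section~\ref{sec:proc}) that is complete and finitely
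branching at the same time (Section~\ref{sec:compl}). It improves on the VBN
procedure in three respects.

First, no transition guesses a type or the length of $\seq y$. We replace $\seq y$
by a single variable whose type is a \emph{row}, an unknown sequence of types. A
row is refined only when another step requires it. At a leaf, all remaining rows
can be replaced by the first $n$ entries of one fixed list of types. This yields
a chain of ordinary unifiers that become more general as $n$ grows, and no further
search is involved.

Second, one leaf can do the work of infinitely many. For the constraint
$M\,N\unif F\,(\lambda u.\,\cst c)$, six transitions lead to a leaf whose instances
are not covered by any set of ordinary unifiers with variables of bounded order
(Section~\ref{sec:lower}). It follows that the chains cannot be cut off, and that
the VBN procedure without oracles becomes incomplete under any bound on the order
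of $\seq y$. The example is of third order. For second-order problems, solved
without oracles, the first element of each chain suffices.

Third, the equation that an iteration commits to becomes a separate constraint at
once. A useless iteration can thus fail before the next one is tried. For example,
the search for $F\,\cst f\unif F\,\cst g$ with unary constants $\cst f$ and $\cst g$
is finite if rigid-rigid pairs are selected first.

Finite branching by itself was achieved earlier by Dougherty~\cite{dougherty},
using combinators and type variables. His method does not extend Huet's, and VBN
point out that it fails to terminate even on $X\,\cst a\unif\cst a$. To our
knowledge, ours is the first procedure for unrestricted simply typed problems
that extends Huet's, is proved complete, and does not enumerate $\seq y$ in any form
during the search. The proof of the main theorem is self-contained.

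\section{Background}\label{sec:bg}

\emph{Ordinary types} are the simple types over countably many base types. In a
type $\alpha_1\to\cdots\to\alpha_n\to\beta$, the \emph{target} $\beta$ is always a
base type. The \emph{order} of this type is $1$ if $n=0$ and
$1+\max_i\ord\alpha_i$ otherwise. We write $F,G,\dots$ for free variables,
$x,y,\dots$ for bound variables, and $\cst c,\cst f,\dots$ for constants.

Terms are taken modulo $\alpha\beta\eta$ and represented by their $\eta$-long
$\beta$-normal forms $\lambda\seq x.\,h\,\seq t$. We write a variable for its
$\eta$-expansion. The variables $\seq x$ are the \emph{parameters} of the term,
$h\,\seq t$ is its \emph{body}, and $h$ is its \emph{head}. The term is \emph{flex}
if $h$ is a free variable and \emph{rigid} otherwise. Variables bound inside the
body are \emph{local}. We view a body as a tree with root label $h$, whose children
are the bodies of $\seq t$. Positions, subterms $b|_\pi$, and sizes refer to this
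tree. The parameters of a free variable are those of its $\eta$-expansion.

A \emph{constraint} $\lambda\seq w.\,s\unif\lambda\seq w.\,t$, with $s$ and $t$ of
the same base type, is an unordered pair of terms without loose bound variables.
We call $\seq w$ its \emph{prefix}. The input of the procedure is a finite multiset
$E_0$ of constraints over ordinary types. A unifier $\varrho$ of $E_0$ is an
\emph{instance} of $\sigma$ if, for some $\theta$, we have $\varrho X=\theta\sigma X$
for all free variables $X$ of $E_0$. A \emph{CSU} is a set of unifiers such that
every unifier is an instance of one of them. Extending $\theta$ by $\varrho$ on the
other non-auxiliary variables gives the formulation used in~\cite{vbn}.

We extend the types by infinitely many atoms $r,r',\dots$, called \emph{rows}. A row
may be an argument type or the type of a bound variable. It is never a target or
the type of a free variable, and constants keep their ordinary types. Hence the only
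terms of type $r$ are bound variables, which we call \emph{tokens}.

A \emph{row substitution} $\kappa$ maps rows to finite, possibly empty, sequences
of rows and ordinary types. In a type, it replaces an argument type $r$ by the
argument types $\kappa r$. In a term, it replaces a token $y:r$, at its binder and
at all its occurrences, by a sequence of new bound variables of types $\kappa r$,
the \emph{components} of $y$. Free variables are retyped accordingly. For example,
$r\mapsto(\alpha_1,\alpha_2)$ turns $H\,(\lambda y.\,X\,y)$ into
$H\,(\lambda y_1y_2.\,X\,y_1\,y_2)$. Row substitutions preserve typing and commute
with conversion and with term substitution.

From now on, a \emph{substitution} is a row substitution followed by a substitution
of terms, without loose bound variables, for the retyped free variables. Such
substitutions are closed under composition. A substitution is \emph{plain} if no
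rows remain in its results.

Fix a computable list $\tau_1,\tau_2,\dots$ in which every ordinary type occurs
infinitely often. We write $\kappa_n$ for the row substitution that maps every row
to $(\tau_1,\dots,\tau_n)$. In particular, $\kappa_0$ deletes all tokens.

\section{The Unification Procedure}\label{sec:proc}

The procedure builds a tree of states $(E,\sigma)$ with root $(E_0,\mathrm{id})$.
Substitutions are applied eagerly. A variable is \emph{current} if it occurs in
$E_0$ or has been introduced on the way to the state, and has not been replaced.
A parameter or prefix variable is called \emph{ordinary} if its type is ordinary,
and a \emph{hole} if its type has the form $r\to\beta$. A constraint is \emph{open}
if its prefix contains a hole. All states will satisfy three invariants.

\begin{itemize}
\item[(I1)] Every parameter of a current variable and every prefix variable is
ordinary, a token, or a hole. Holes are listed last.
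\item[(I2)] Every open constraint has the form
\begin{equation}\label{eq:ff}
\lambda\seq w\,\seq q.\,F\,\seq s\,\seq q\;\unif\;
\lambda\seq w\,\seq q.\,G\,\seq t\,\seq q,
\end{equation}
where $\seq q$ are the holes of the prefix and do not occur in $\seq s$ or $\seq t$.
We call the holes of $F$ and $G$ that receive $\seq q$ \emph{linked}. No variable is
a head of two open constraints.
\item[(I3)] Two distinct holes of current variables have the same row only if they
receive the same $q$ in an open constraint.
\end{itemize}

We write flex-flex constraints that are not open in the form~\eqref{eq:ff} too, with
$\seq q$ empty. A parameter of $F$ or $G$ is \emph{passive} in~\eqref{eq:ff} if its
argument is a prefix variable. If $F=G$, this is required of both its arguments.
All other parameters are \emph{active}. Thus tokens and linked holes are passive,
and unlinked holes are active.

The bindings are assembled from two kinds of terms. Let $F$ have holes $\seq p$ and
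other parameters $\seq x$, and write $r_p$ for the row of a hole $p$. Let $Q$ be a
set of unlinked holes of $F$, and let $\seq y$ be a sequence of ordinary bound
variables and tokens.

\begin{description}
\item[Stub for $F$.] For a fresh variable $X$, let
\[
\stub_F(Q,\seq y)=X\,\seq x\,\seq y\,(p\,\seq y)_{p\in Q}.
\]
Its base type is determined by the context. It comes with the row substitution
$r_p\mapsto(\type(\seq y),r'_p)$ for $p\in Q$, where the rows $r'_p$ are fresh.
The argument $p\,\seq y$ then corresponds to a hole of $X$ with row $r'_p$.

\item[Partial term for $F$.] Let $h$ be a constant or an ordinary parameter of $F$,
with $m$ arguments. For each way of writing $Q=Q_1\uplus\dots\uplus Q_m$, with empty
parts allowed, there is a partial term
\[
\ptl_F(h,Q,\seq y)=
h\,\bigl(\lambda\seq z_1.\,\stub_F(Q_1,\seq y\,\seq z_1)\bigr)\ldots
   \bigl(\lambda\seq z_m.\,\stub_F(Q_m,\seq y\,\seq z_m)\bigr),
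\]
where the sequences $\seq z_j$ are determined by the type of $h$. If $h$ is a hole,
we require $Q=\{h\}$ and let $\ptl_F(h,Q,\seq y)=h\,\seq y$, with the row
substitution $r_h\mapsto\type(\seq y)$.
\end{description}

To apply a binding, we first apply the row substitutions of its stubs and partial
terms, simultaneously, to the whole state. Then we replace the variables. If the
row substitution splits a token among $\seq x$, then $\seq x$ stands for the split
sequence.

A constraint is \emph{selectable} if it is open or if neither of its heads is a
head of an open constraint. Every nonempty $E$ has a selectable constraint, and an
arbitrary selection function picks one, say $e$. The first applicable item in the
following list determines the children of the state.

\begin{description}
\item[\rn{Succeed}.] If $E$ is empty, the state is a \emph{leaf} with result $\sigma$.

\item[\rn{Delete}.] If $e$ is not open and its sides are equal, remove it.

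\item[\rn{Oracle}.] If no free variable of $e$ has a hole, an oracle may return a
finite set $U$ of unifiers of $e$. For each $\delta\in U$, apply $\delta$ and remove
$e$. Each $\delta$ must leave rows unchanged and map exactly the free variables of
$e$, to terms over fresh variables whose parameters are ordinary or tokens of rows
of $e$. Every plain unifier of $e$ must equal $\theta\delta$ on the rows and
variables of $e$, for some $\delta\in U$ and some plain~$\theta$.

\item[Rigid-rigid.] If the heads differ, there is no child (\rn{Fail}). Otherwise,
replace $e$ by the constraints between corresponding arguments, keeping the prefix
(\rn{Decompose}).

\item[Flex-rigid.] Let $F$ be the flex head and $Q$ the set of all its holes. Apply
any well-typed binding
\begin{equation}\label{eq:huet}
F\mapsto\lambda\seq x\,\seq p.\,\ptl_F(h,Q,\varepsilon),
\end{equation}
where $h$ is the rigid head, provided that it is a constant (\rn{Imitate}), or an
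ordinary parameter or a hole of $F$ (\rn{Project}).

\item[Flex-flex.] Apply any of the four transitions below.
\end{description}

Let $e$ have the form~\eqref{eq:ff}. Let $\seq x\,\seq p$ be the parameters of $F$
and $\seq x'\,\seq p'$ those of $G$. In the first two transitions, $F$ and $G$ may be
exchanged.

\begin{description}
\item[\rn{Project}.] If $F\ne G$ and $e$ is not open, apply~\eqref{eq:huet} for an
active parameter $h$ of $F$.

\item[\rn{Iterate}.] Choose an active parameter $h$ of $F$ and sets $Q$ and $Q'$ of
unlinked holes of $F$ and $G$. With a token $y$ of a fresh row and fresh variables
$F'$ and $G'$, apply
\begin{align*}
F&\mapsto\lambda\seq x\,\seq p.\,F'\,\seq x\,(\seq p\setminus Q)\,
   \bigl(\lambda y.\,\ptl_F(h,Q,y)\bigr),\\
G&\mapsto\lambda\seq x'\,\seq p'.\,G'\,\seq x'\,(\seq p'\setminus Q')\,
   \bigl(\lambda y.\,\stub_G(Q',y)\bigr).
\end{align*}
If $F=G$, then $h$ must be an ordinary parameter of functional type, only the first
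binding is used, and $G'=F'$. Now $e$ has become
$\lambda\seq w\,\seq q.\,F'\,\seq s'\,\seq q\,u\unif
 \lambda\seq w\,\seq q.\,G'\,\seq t'\,\seq q\,v$. Replace it by
\[
\lambda\seq w\,\seq q\,q'.\,F'\,\seq s'\,\seq q\,q'\unif
\lambda\seq w\,\seq q\,q'.\,G'\,\seq t'\,\seq q\,q'
\qquad\text{and}\qquad
\lambda\seq w.\,u\unif\lambda\seq w.\,v.
\]

\item[\rn{Identify}.] If $F\ne G$ and all their holes are linked, let $S$ be the set
of pairs $(i,j)$ such that $s_i$ and $t_j$ are the same prefix variable. With $H$
fresh, apply
\[
F\mapsto\lambda\seq x\,\seq p.\,H\,(x_i)_{(i,j)\in S}\,\seq p,\qquad
G\mapsto\lambda\seq x'\,\seq p'.\,H\,(x'_j)_{(i,j)\in S}\,\seq p'
\]
and remove $e$.

\item[\rn{Eliminate}.] If $F=G$, let $I$ contain the indices of all passive $x_i$
with $s_i=t_i$, together with any set of indices of active $x_i$ of base type. With
$H$ fresh, apply
\[
\delta=\{F\mapsto\lambda\seq x\,\seq p.\,H\,(x_i)_{i\in I}\,\seq p\}.
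\]
Replace $e$ by the constraints $\lambda\seq w.\,\delta s_i\unif\lambda\seq w.\,\delta t_i$
for the retained active parameters, including the unlinked holes.
\end{description}

On constraints without rows, the requirement on an oracle says that $U$ is a finite
CSU, up to renaming. All oracles of~\cite{vbn} can therefore be used on such
constraints. Oracles are optional.

\subsection*{Comparison with the VBN Procedure}

Until the first \rn{Iterate} step there are no rows or holes, and~\eqref{eq:huet}
is exactly Huet's imitation or projection. If flex-flex pairs are selected last,
the procedure starts by performing preunification.

The main difference concerns the argument $\lambda\seq y.\,\ldots$ created by
iteration. In the VBN procedure it is an argument like any other, so later
projections and iterations must build terms of the types of $\seq y$. Here it fills
a hole. The intended value of a variable uses each hole once and passes it exactly
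the local variables in scope. The row of a hole is therefore the list of types of
the binders above that occurrence. When a binding exposes some of these binders,
it moves their types out of the row. When it reaches the hole, the row becomes
empty. We never need to construct a term for a component of a token, or to project
onto one.

An open constraint describes the context that its heads have in common. Its linked
holes share their rows, so we must not refine one head without the other. This is
the reason for the restriction to selectable constraints.

\subsection*{Examples}

\begin{exa}\label{ex:fg}
Consider $F\,\cst f\unif F\,\cst g$ for distinct unary constants $\cst f$ and
$\cst g$, and suppose that rigid-rigid pairs are selected first. The root has two
children. \rn{Eliminate} yields the unifier $F\mapsto\lambda x.\,H$. \rn{Iterate}
produces
$\lambda y.\,\cst f\,(X\,\cst f\,y)\unif\lambda y.\,\cst g\,(X\,\cst g\,y)$, which
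fails. The tree is finite.

The VBN tree is infinite even if $\seq y$ is fixed, because the new head still has a
functional parameter and can be iterated again. The problem lies outside the
pattern, solid, and fixpoint fragments of their oracles.
\end{exa}

\begin{exa}\label{ex:mn}
Let $\iota$ be a base type, and let $M:\iota\to\iota$, $N:\iota$,
$F:(\iota\to\iota)\to\iota$, and $\cst c:\iota$. Consider
\begin{equation}\label{eq:mn}
M\,N\unif F\,(\lambda u.\,\cst c).
\end{equation}
\rn{Iterate} at the parameter of $M$, followed by \rn{Identify}, gives
$M\mapsto\lambda n.\,H\,(\lambda y.\,n)$ and
$F\mapsto\lambda x.\,H\,(\lambda y.\,X\,x\,y)$. The remaining constraint is
$\lambda y.\,N\unif\lambda y.\,X\,(\lambda u.\,\cst c)\,y$. \rn{Iterate} at the first
parameter of $X$ produces an open constraint and
$\lambda y\,y'.\,Z\,y'\unif\lambda y\,y'.\,\cst c$. After \rn{Imitate}, \rn{Delete},
and \rn{Identify}, we reach the leaf
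\[
M\mapsto\lambda n.\,H\,(\lambda y.\,n),\quad
N\mapsto H'\,(\lambda y'.\,\cst c),\quad
F\mapsto\lambda x.\,H\,\bigl(\lambda y.\,H'\,(\lambda y'.\,x\,(Y\,x\,y\,y'))\bigr),
\]
where $y$ and $y'$ are tokens of different rows.
\end{exa}

\section{Proof of Completeness}\label{sec:compl}

Leaving the types open loses no unifiers.

\begin{thm}\label{thm:main}
Let $E_0$ be a finite multiset of constraints over ordinary types. For every
selection function and all oracles as specified in Section~\ref{sec:proc}, the tree
with root $(E_0,\mathrm{id})$ has the following properties.
\begin{enumerate}
\item Every state has finitely many children.
\item If $\sigma$ is the result of a leaf, then $\kappa_0\sigma,\kappa_1\sigma,\dots$
are unifiers of $E_0$, and each is an instance of the next.
\item The unifiers $\kappa_n\sigma$, for all leaves and all $n\ge0$, form a CSU of $E_0$.
\item If no oracle is used, then the type of every ordinary parameter of a current
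variable is a subexpression of the type of a constant or free variable of $E_0$.
\end{enumerate}
\end{thm}

The main task is to prove part~3. Like JP and VBN, we follow a given unifier down
the tree and keep track of the substitution that remains to be applied. We require
this remainder to use holes in the intended way, and we show that some transition
preserves the requirement and decreases a measure. We begin with three lemmas that
do not involve the remainder.

\begin{lem}\label{lem:inv}
Every state satisfies \textup{(I1)--(I3)}.
\end{lem}

\begin{proof}
The root has no rows. Consider a transition from a state that satisfies the
invariants. By (I2) and selectability, it replaces no head of an open constraint
other than $e$. For \rn{Oracle}, this holds because such heads have holes. For the
same reasons, the holes in~\eqref{eq:huet} are unlinked.

A transition instantiates only rows of unlinked holes of variables that it replaces.
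By (I3), these rows are distinct and belong to no other hole. So in the other
variables and in the prefixes only tokens are affected, and they split into tokens
and ordinary variables. The fresh variables have the parameters allowed by (I1).
Arguments of heads are ordinary, tokens, or of hole type, so they bind only ordinary
variables and tokens. Hence (I1) is preserved, and a hole enters a prefix only as
the $q'$ of \rn{Iterate}.

In \rn{Iterate}, the terms $u$ and $v$ do not contain $\seq q$, since $Q$ and $Q'$
consist of unlinked holes. The new open constraint has the form~\eqref{eq:ff} and has
fresh heads. This gives (I2).

Holes of stub variables have fresh, distinct rows. The holes added by \rn{Iterate}
have a fresh row and receive the same $q'$. \rn{Identify} merges each pair of linked
holes into one hole, and all other holes of fresh variables are inherited one for
one. This gives (I3).
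\end{proof}

\begin{lem}\label{lem:sound}
The result of every leaf unifies $E_0$.
\end{lem}

\begin{proof}
Suppose that a transition applies $\delta$ and leads from $E$ to $E'$. It suffices to
show that every unifier of $E'$ unifies $\delta E$. After the substitution of
\rn{Delete}, \rn{Oracle}, or \rn{Identify}, the sides of $e$ are equal. \rn{Imitate}
and \rn{Project} keep all constraints. \rn{Decompose} and \rn{Eliminate} keep all pairs
of arguments that may differ. For \rn{Iterate}, substitute the common instance of
$u$ and $v$ for $q'$.
\end{proof}

\begin{lem}\label{lem:chain}
Let $\sigma$ be the result of a leaf, and let $\kappa$ and $\kappa'$ be plain row
substitutions. If $\kappa r$ is a subsequence of $\kappa'r$ for every row $r$ in the
values of $\sigma$, then $\kappa\sigma$ is an instance of $\kappa'\sigma$.
\end{lem}

\begin{proof}
Fix an embedding of each $\kappa r$ in $\kappa'r$. It identifies the components of a
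token under $\kappa$ with some of its components under $\kappa'$. Call the others
\emph{extra}. For each current variable $X$, write $X_\kappa$ and $X_{\kappa'}$ for
its retyped versions, and let
\[
\theta X_{\kappa'}=\lambda\seq x^{+}\,\seq p.\,
X_\kappa\,\seq x\,(\lambda\seq z.\,p\,\seq z^{+})_{p\in\seq p}.
\]
Here $\seq x$ omits the extra components from $\seq x^{+}$, and $\seq z^{+}$ pads
$\seq z$ with arbitrary free variables in the extra places.

We claim that $\theta\kappa't=\kappa t$ for every term $t$ of ordinary type whose bound
variables, loose or not, are ordinary or tokens. We use induction on $t$. The only
case of interest is a flex term. The value of its head drops the extra components
of token arguments. For an argument $\lambda y.\,t'$ of hole type, the induction
hypothesis gives $\theta\kappa't'=\kappa t'$. This term contains no extra component,
so the padding disappears. This proves the claim. By (I1), it applies to $\sigma X$
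for every free variable $X$ of $E_0$.
\end{proof}

We now state the requirement on the remainder. Condition (W2) is a variant of JP's
$\omega$-simplicity~\cite{jp}.

\begin{defi}
A \emph{witness} for a state $(E,\sigma)$ is a plain substitution $\theta$ for its
rows and current variables with the following properties.
\begin{itemize}
\item[(W1)] $\theta$ unifies $E$.
\item[(W2)] Every hole of a current variable $X$ occurs exactly once in the body of
$\theta X$. Its arguments are the local variables in scope at that occurrence, in
the order in which they are bound.
\item[(W3)] In the values of the heads of an open constraint, no linked hole lies
below an active parameter. If the heads differ, no linked hole is at the root.
\end{itemize}
\end{defi}

We regard a hole together with its arguments as a single leaf of the body. The
\emph{weight} of a term is the number of its nodes other than such leaves. In a value
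$\theta X$, the components of a token parameter count as passive parameters.

\begin{defi}
The \emph{measure} of a state $(E,\sigma)$ with witness $\theta$ is the following
quadruple, ordered lexicographically:
\begin{itemize}
\item[\bf A:] the sum, over $e\in E$, of the weight of either side of $\theta e$;
\item[\bf B:] the sum of the weights of $\theta X$ over the current variables $X$;
\item[\bf C:] the number of rows that belong to exactly one hole of a current variable;
\item[\bf D:] the total size of the terms in $E$.
\end{itemize}
\end{defi}

The next lemma shows that stubs and partial terms can represent the subterms of a
value.

\begin{lem}\label{lem:stub}
Let $\theta$ be a witness, and let $b$ be a subterm of the body of $\theta F$, in the
scope of the local variables $\seq z$. Let $Q$ be the set of holes occurring in $b$,
and suppose that they are unlinked. Let $\seq y$ be a sequence of ordinary variables
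and tokens that $\theta$ turns into $\seq z$, where $\theta$ may have been extended
to a fresh row for this purpose.
\begin{enumerate}
\item The fresh rows and the fresh variable of $\stub_F(Q,\seq y)$ can be given plain
values under which the stub becomes $b$. The value of the variable satisfies
\textup{(W2)} and has the weight of $b$.
\item Suppose that the head $h$ of $b$ is a constant, an ordinary parameter of $F$, or a
hole. Then some $\ptl_F(h,Q,\seq y)$ becomes $b$ under plain values satisfying
\textup{(W2)}. If $h$ is a hole, there are no fresh variables. Otherwise, their
values have total weight one less than the weight of $b$.
\end{enumerate}
In both cases, the accompanying row substitution, followed by these values, maps
$r_p$ to $\theta r_p$ for each $p\in Q$.
\end{lem}

\begin{proof}
By (W2), each $p\in Q$ occurs as $p\,\seq z\,\seq z_p$, where $\seq z_p$ are the
variables bound within $b$ above the occurrence. So
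$\theta r_p=\type(\seq z\,\seq z_p)$. Give $r'_p$ the value $\type(\seq z_p)$. Give $X$
the value $\lambda\seq x\,\seq z\,(p')_{p\in Q}.\,b'$, where $b'$ arises from $b$ by
replacing each $p\,\seq z\,\seq z_p$ by $p'\,\seq z_p$. This proves part~1.

If $h$ is a hole, then $b=h\,\seq z$, $Q=\{h\}$, and $\theta r_h=\type(\seq z)$, as
required. Otherwise, $b=h\,(\lambda\seq z_1.\,b_1)\ldots(\lambda\seq z_m.\,b_m)$. Let
$Q_j$ be the set of holes in $b_j$. These sets are disjoint by (W2). Apply part~1 to
each $b_j$ with the sequence $\seq y\,\seq z_j$.
\end{proof}

For flex-flex pairs we need a counterpart of JP's opponent pairs. Fix a witness
$\theta$ and a constraint $e$ of the form~\eqref{eq:ff}. Let $b_F$ and $b_G$ be the
bodies of $\theta F$ and $\theta G$, and let $d$ be the body of both sides of
$\theta e$.

\begin{defi}
A position of $b_F$ or $b_G$ is \emph{clear} in that body if none of its proper
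ancestors is labeled by an active parameter. A position that is clear in both
bodies is a \emph{frontier} position if at least one of its two labels is an active
parameter. Otherwise it is a \emph{common} position.
\end{defi}

Every prefix of a common position is common.

\begin{lem}\label{lem:frontier}
\leavevmode
\begin{enumerate}
\item Let $\pi$ be clear in $b_F$. Then $\pi$ is a position of $d$, with the same
local variables in scope. The term $d|_\pi$ is obtained from $b_F|_\pi$ by
substituting the arguments $\theta\seq s\,\seq q$ for the parameters and normalizing.
The rest of $d$ does not depend on $b_F|_\pi$. Unless the label at $\pi$ is an active
parameter, $d$ has the same label there, with passive parameters replaced by their
arguments. The same holds for $b_G$.
\item For each $q$ in $\seq q$, the holes receiving $q$ occur at the same position of
$b_F$ and $b_G$, and this position is common.
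\item If there is no frontier position, then $b_F$ and $b_G$ have the same positions,
and all of them are common.
\end{enumerate}
\end{lem}

\begin{proof}
A label other than an active parameter is a constant, a free variable, a local
variable, or a passive parameter. Substituting the arguments leaves it unchanged or
renames it to a prefix variable. Normalization then proceeds independently in the
children. Part~1 follows by induction on the length of $\pi$.

For part~2, let $\pi$ be the position in $b_F$ of the hole receiving $q$. It is clear
by (W3), so $q$ occurs at $\pi$ in $d$. It occurs nowhere else in $d$, by part~1 and
(W2) and because it does not occur in $\theta\seq s$. The same reasoning applies to
$b_G$, so the two positions coincide. Both labels are passive.

For part~3, note that the root is clear in both bodies. By part~1, the two labels at
a common position have the type of the label in $d$, and one is a hole only if the
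other is. So the position has the same children in both bodies, and they are clear
in both. The claim follows by induction.
\end{proof}

\begin{lem}\label{lem:step}
Let $\theta$ be a witness for $(E,\sigma)$, where $E$ is not empty. Then some child
$(E',\delta\sigma)$ has a witness $\theta'$ of smaller measure such that
$\theta'\delta=\theta$ on the rows and current variables of $(E,\sigma)$.
\end{lem}

\begin{proof}
In each case, $\theta'$ keeps the values of the rows and variables that are not
replaced, and we specify values for the fresh ones such that $\theta'\delta=\theta$.
The constraints other than the selected constraint $e$ then keep their instances.
They remain unified and contribute the same amount to A. The retained variables
still satisfy (W2).

Condition (W3) persists for the open constraints other than $e$. Their heads keep
their values. No parameter becomes active, because a substitution turns an argument
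that is a prefix variable into prefix variables. It remains to check the new
variables, the constraints replacing $e$, and the measure.

\medskip\noindent\textbf{\rn{Delete} or \rn{Oracle} applies, or $e$ is rigid-rigid.}
In the oracle case, $\delta$ and the new values are provided by the requirement on
$U$, and the new variables have no holes. In the rigid-rigid case, the heads agree
and $\theta$ unifies corresponding arguments. In all three cases, $e$ is not open
and A decreases.

\medskip\noindent\textbf{$e$ is flex-rigid.}
Let $F$ be the flex head and $h$ the head of $\theta F$. The rigid head of $e$ is a
constant or an ordinary prefix variable. If $h$ were a free variable or a component
of a token, the head of the instantiated flex side would be one too, contradicting
(W1). So $h$ is an ordinary parameter, a hole, or a constant equal to the rigid head.
Lemma~\ref{lem:stub}(2), applied to the whole body of $\theta F$, provides an
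\rn{Imitate} or \rn{Project} step and the new values. A is unchanged. If $h$ is not a
hole, B decreases. Otherwise, B is unchanged and C decreases.

\medskip\noindent\textbf{$e$ is flex-flex with $F\ne G$.}
\begin{enumerate}
\item Suppose that the root is a frontier position. Then there is no common position,
so $e$ is not open by Lemma~\ref{lem:frontier}(2). One of $b_F$ and $b_G$ has an active
parameter at its root. We apply \rn{Project} and argue as in the flex-rigid case.

\item Suppose that there is a frontier position $\pi$ other than the root. By
symmetry, assume that the label $h$ of $b_F$ at $\pi$ is an active parameter. Let
$\seq z$ be the local variables in scope at $\pi$. Let $Q$ and $Q'$ be the sets of holes
in $b_F|_\pi$ and $b_G|_\pi$. These holes are unlinked by Lemma~\ref{lem:frontier}(2).

We apply \rn{Iterate} and give the row of $y$ the value $\type(\seq z)$.
Lemma~\ref{lem:stub} provides a partial term and values under which the partial term
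becomes $b_F|_\pi$ and the stub becomes $b_G|_\pi$. The bodies of $\theta'F'$ and
$\theta'G'$ are $b_F$ and $b_G$, with the subterm at $\pi$ replaced by the new hole
applied to $\seq z$. Then $\theta'\delta=\theta$, and (W2) holds.

By Lemma~\ref{lem:frontier}(1), both sides of the new open constraint instantiate to
$d$ with $d|_\pi$ replaced by $q'\,\seq z$. Both sides of the other new constraint
instantiate to $\lambda\seq w\,\seq z.\,d|_\pi$. Hence (W1) holds and A is unchanged.
Condition (W3) holds because $\pi$ is clear in both bodies and is not the root, the
old linked holes keep their ancestors, and passive parameters stay passive.

If $h$ is ordinary, B decreases. If $h$ is a hole, B is unchanged. In that case the
row of $h$ is replaced by a row shared by two holes, and the rows of $Q'$ are replaced
one for one. So C decreases.

\item Otherwise, all positions are common by Lemma~\ref{lem:frontier}(3). No active
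parameter occurs, so all holes are linked by (W2), and \rn{Identify} applies.

Regard an ordinary variable as its own only component. Suppose that $b_F$ has the
$k$th component of $x_i$ at some position. There $d$ has the $k$th component of the
prefix variable $s_i$. Distinct prefix variables have disjoint components. So $b_G$
has, at that position, the $k$th component of some $x'_j$ with $(i,j)\in S$. The same
holds with the roles exchanged. At all other positions, the two bodies have equal
labels or corresponding holes.

Let the body of $\theta'H$ be $b_F$, with each such occurrence relabeled by the $k$th
component of the parameter $(i,j)$ of $H$. Then $\theta'\delta=\theta$, and (W2) is
inherited. By (W3), the root of $d$ is not a hole. So removing $e$ decreases A.
\end{enumerate}

\noindent\textbf{$e$ is flex-flex with $F=G$.}
Here the frontier positions are the topmost occurrences of active parameters in $b_F$.
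\begin{enumerate}
\setcounter{enumi}{3}
\item Suppose that one of them is labeled by an ordinary parameter of functional
type. We apply \rn{Iterate} as in case~2, using only the binding for $F$. The
position may be the root, which (W3) allows for equal heads. A is unchanged and B
decreases.

\item Otherwise, every frontier position is a leaf, labeled by a parameter of base
type or by an unlinked hole. So all positions of $b_F$ are clear, and no active
ordinary parameter of functional type occurs. By Lemma~\ref{lem:frontier}(1), no
component of a passive $x_i$ with $s_i\ne t_i$ occurs either. We apply \rn{Eliminate},
retaining exactly those active parameters of base type that occur in $b_F$. We let
$\theta'H$ have the body $b_F$. Then $\theta'\delta=\theta$, (W2) holds, and B and C
are unchanged.

For each retained active parameter, with arguments $s_i$ and $t_i$, choose an
occurrence $\pi_i$ in $b_F$. Its arguments $\seq z$ are distinct local variables, and
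there are none if the parameter has base type. By Lemma~\ref{lem:frontier}(1),
\[
(\theta s_i)\,\seq z=d|_{\pi_i}=(\theta t_i)\,\seq z.
\]
Hence $\theta s_i=\theta t_i$, which gives (W1). The $\pi_i$ are distinct leaves of
$b_F$, so the subterms $d|_{\pi_i}$ are disjoint and A does not increase. Finally,
$\delta$ only renames a variable and deletes arguments, and the two heads of $e$
disappear. So D decreases.\qedhere
\end{enumerate}
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
A transition is determined by an element of a finite oracle result, or by a choice
among the heads, parameters, sets of parameters, and distributions of holes of the
selected constraint. This gives part~1. Part~2 follows from Lemmas~\ref{lem:sound}
and~\ref{lem:chain}.

For part~3, let $\varrho$ be a unifier of $E_0$. It is a witness for the root, which
has no holes. The measure is well founded, so repeated use of Lemma~\ref{lem:step}
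leads to a leaf with result $\sigma$ and a witness $\theta$ such that
$\varrho=\theta\sigma$ on the free variables of $E_0$. Let $\kappa$ be the row part of
$\theta$. Then $\varrho$ is an instance of $\kappa\sigma$. For large $n$, each of the
finitely many sequences $\kappa r$ is a subsequence of $(\tau_1,\dots,\tau_n)$. By
Lemma~\ref{lem:chain}, $\varrho$ is an instance of $\kappa_n\sigma$.

For part~4, observe that without oracles no new constant is introduced. An ordinary
parameter either inherits its type from an earlier ordinary parameter or has the
type of a variable in some sequence $\seq z_j$ of a partial term. This includes the
ordinary parameters created by splitting tokens. The types of $\seq z_j$ are
subexpressions of the type of $h$, which is a constant of $E_0$ or an earlier ordinary
parameter. The claim follows by induction along the branch.
\end{proof}

The procedure can also be used inside the VBN procedure, in place of iteration. Then
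every terminating run of the latter is preserved. We use their completeness
theorem~\cite[Theorem~4.1]{vbn}, which states that every unifier of the input is an
instance of a leaf of the tree built with their mapping $\mathcal P_{\mathsf c}$.

\begin{cor}\label{cor:hybrid}
On each branch of the VBN tree for $\mathcal P_{\mathsf c}$, take the first node
$(E,\sigma)$, if any, at which an iteration can be applied. Replace its subtree by
our tree for $\sigma E$, composing the results with $\sigma$. The combined tree
satisfies parts~1--3 of Theorem~\ref{thm:main}. It equals the VBN tree whenever that
tree is finite.
\end{cor}

\begin{proof}
A VBN node has infinitely many children exactly if an iteration can be applied to it.
This gives part~1 and the last claim. Their transitions are sound: if $\delta$ unifies
$\sigma E$, then $\delta\sigma$ unifies the input, and every leaf below $(E,\sigma)$
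has this form. This gives part~2.

By their theorem, every unifier is an instance of a VBN leaf. If that leaf has been
removed, the unifier has the form $\theta\delta\sigma$, where $\theta\delta$ unifies
$\sigma E$ for a replaced node $(E,\sigma)$. By Theorem~\ref{thm:main},
$\theta\delta=\theta'\kappa_n\sigma'$ on the variables of $\sigma E$, for some result
$\sigma'$ of the new subtree. Extending $\theta'$ by $\theta\delta$ on the other
variables in the values of $\sigma$ gives part~3.
\end{proof}

\section{A Lower Bound on the Order of Auxiliary Variables}\label{sec:lower}

In view of Theorem~\ref{thm:main}(4), one might hope to avoid rows by drawing the types
of $\seq y$ from a finite set computed from the problem. This is impossible, already
for the constraint~\eqref{eq:mn}, in which every variable occurs once. For an
ordinary type $\tau$, let $\varrho_\tau$ be its unifier
\[
M\mapsto\lambda n.\,K\,(\lambda k.\,n),\qquad
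N\mapsto L\,(\lambda z.\,\cst c),\qquad
F\mapsto\lambda x.\,K\,\bigl(\lambda k.\,L\,(\lambda z.\,x\,(k\,z))\bigr),
\]
where $z:\tau$ and $k:\tau\to\iota$, and $K$ and $L$ are free variables. Every
$\varrho_\tau$ is an instance of the leaf in Example~\ref{ex:mn}. To see this, map the
rows of $y$ and $y'$ to $\tau\to\iota$ and $\tau$, and map $H$, $H'$, and $Y$ to $K$,
$L$, and $\lambda x\,k\,z.\,k\,z$.

\begin{thm}\label{thm:lower}
Let $\sigma$ be a unifier of $M\,N\unif F\,(\lambda u.\,\cst c)$ over ordinary types.
If $\varrho_\tau$ is an instance of $\sigma$, then $\sigma M$ contains a free variable
of order at least $\ord\tau+3$.
\end{thm}

\begin{proof}
Let $\varrho_\tau=\theta\sigma$ on $M$, $N$, and $F$. We may assume that $\cst c$ is the
only constant in $\sigma$ and $\theta$. Indeed, we can replace every other constant by
a term $\lambda\seq y.\,U$, where $U$ is a new variable of base type that $\theta$ does
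not map. This preserves both hypotheses and adds only free variables of order~$1$.

Write $\sigma M=\lambda n.\,s$, $\sigma N=t$, and $\sigma F=\lambda x.\,f$. We treat $n$
and $x$ as constants that do not occur in $\theta$. Since $\sigma$ is a unifier,
\[
\{n\mapsto t\}s=\{x\mapsto\lambda u.\,\cst c\}f.
\]
The right-hand side is normalized by replacing the outermost subterms with head $x$
by $\cst c$. Thus $f$ arises from $\{n\mapsto t\}s$ by replacing some leaves $\cst c$ by
terms with head $x$.

Number the leaves of $s$ labeled $n$ or $\cst c$. Let $s^\circ$ be $s$ with the $j$th
such leaf replaced by $\cst e_j\,\seq v_j$, where $\cst e_j$ is a new constant and
$\seq v_j$ lists the bound variables in scope. Form $t^\circ$ from $t$ in the same way,
with new constants $\cst d_l$ for its leaves $\cst c$. Let $f_j$ be the subterm of $f$ at
the position of the $j$th leaf. The previous paragraph yields two facts.
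\begin{itemize}
\item[(a)] $f$ arises from $s^\circ$ by substituting $\lambda\seq v_j.\,f_j$ for each
$\cst e_j$.
\item[(b)] If the $j$th leaf is $n$, then $f_j$ arises from $t^\circ$ by substituting
for the constants $\cst d_l$ terms whose loose variables are among $\seq v_j$.
\end{itemize}

We recover $\theta s=K\,(\lambda k.\,n)$ from the normal form of $\theta s^\circ$ by
replacing each outermost subterm with a head $\cst e_j$ by the corresponding leaf. As
$n$ does not occur in $\theta s^\circ$, it follows that
\[
\theta s^\circ=K\,(\lambda k.\,\cst e_j\,\seq u)
\]
for some terms $\seq u$ and some $j$ whose leaf is $n$. In the same way,
$\theta t=L\,(\lambda z.\,\cst c)$ shows that $\theta t^\circ$ has the head $L$. By~(b),
$\theta f_j=L\,(\lambda z.\,g)$ for a term $g$ whose loose variables are among
$\seq v_j$ and $z$. By~(a),
\[
\theta f=K\,\bigl(\lambda k.\,L\,(\lambda z.\,\{\seq v_j\mapsto\seq u'\}g)\bigr),
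\]
where $\seq u'$ arises from $\seq u$ by substituting for the constants $\cst e_i$. The
only variable that can be loose in $\seq u'$ is $k$. Comparison with $\varrho_\tau F$
gives
\begin{equation}\label{eq:factor}
\{\seq v_j\mapsto\seq u'\}g=x\,(k\,z).
\end{equation}

Interpret every base type by a set of $m\ge2$ elements and every functional type by
the full function space. Interpret $x$ as the identity, and fix arbitrary values for
$\cst c$ and the free variables. The variable $k$ does not occur in $g$, and $z$ does not
occur in $\seq u'$. So by~\eqref{eq:factor}, the values of $\seq u'$ determine the value
of $k$ at every argument. Hence the interpretation of $\tau\to\iota$ injects into the
product of the interpretations of the types of $\seq v_j$.

We finish with a standard counting argument. Let $\exp_0(m)=m$ and
$\exp_{i+1}(m)=2^{\exp_i(m)}$. By induction on the order, a type of order $i+1$ has at
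least $\exp_i(m)$ elements. Likewise, a fixed finite product of types of order at most
$i+1$ has at most $\exp_i(P(m))$ elements, for some polynomial $P$. Let $o=\ord\tau$.
If all of $\seq v_j$ had order at most $o$, we would obtain
$\exp_{o-1}(2^m)\le\exp_{o-1}(P(m))$ for all $m\ge2$, which is false.

So $s$ binds a variable of order at least $o+1$. It is bound by an argument of a head
of order at least $o+3$. That head is a free variable, or it is bound further up and
we repeat the reasoning. Eventually we reach a free variable of order at least $o+3$.
\end{proof}

\begin{cor}
Every CSU of~\eqref{eq:mn} over ordinary types contains free variables of arbitrarily
high order. The VBN procedure without oracles becomes incomplete on~\eqref{eq:mn}
if the order of the variables $\seq y$ in iteration is bounded, even if their number is
not.
\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{thm:lower}. For the second, inspect the
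bindings in~\cite[Section~3]{vbn}. The order of a fresh variable is at most the
maximum of the orders of the replaced variables, the order of the imitated constant,
and $\ord y+2$ for $y$ in $\seq y$. A bound on the order of $\seq y$ therefore bounds the
order of all free variables in the tree.
\end{proof}

Order three is the least order at which this happens.

\begin{prop}
Suppose that all constants and free variables of $E_0$ have order at most $2$ and that
no oracle is used. Then the unifiers $\kappa_0\sigma$, for the results $\sigma$ of the
leaves, form a CSU, and their free variables have order at most $2$.
\end{prop}

\begin{proof}
All sequences $\seq z_j$ in partial terms are empty, so all ordinary parameters have
base type. Under $\kappa_0$, tokens vanish and holes get base types. This gives the
bound on the order.

For completeness, we add a condition (W4) on witnesses: no component of a token
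parameter of a current variable $X$ occurs in the body of $\theta X$. Given such a
witness, let $\theta_0$ arise by deleting these components from the parameter lists and
deleting the arguments of holes. Let $t$ be a term of ordinary type whose bound
variables, loose or not, are ordinary or tokens. By induction on $t$, we have
$\theta t=\theta_0\kappa_0t$. Indeed, the induction hypothesis shows that the instance
of an argument $\lambda y.\,t'$ ignores the components of $y$, so it does not matter what
the hole passes to it.

Condition (W4) holds at the root. In Lemma~\ref{lem:step}, only \rn{Iterate} can violate
it, and case~4 does not arise. In case~2, the term $d|_\pi$ is the instance of an
argument of base type, or the instance of an argument $\lambda y.\,t'$ applied to
$\seq z$. By the previous paragraph, it contains none of $\seq z$. All active parameters
are leaves, so every position of $b_G$ is clear. By Lemma~\ref{lem:frontier}(1), the
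variables $\seq z$ occur in $b_G|_\pi$ only as arguments of holes, and the construction
in Lemma~\ref{lem:stub} removes these occurrences. The partial term for $F$ has no fresh
variables. Thus (W4) is preserved, and at the leaf we obtain
$\varrho=\theta\sigma=\theta_0\kappa_0\sigma$.
\end{proof}

\section{Discussion and Related Work}

Earlier work deals with the infinite branching of flex-flex pairs in three ways.

The first is to accept it. The JP procedure~\cite{jp}, which extends Pietrzykowski's
second-order procedure~\cite{pietr}, and the VBN procedure~\cite{vbn} guess the
variables $\seq y$. Snyder and Gallier~\cite{sg} guess a head of arbitrary type.
Kudasov~\cite{kudasov} adapts the VBN bindings to second-order abstract syntax. We take
the framework of selected constraints and oracles from VBN, together with the
principle that flex-rigid pairs need only Huet's rules. Iteration, and the analysis of
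a unifier by the places where its values disagree, go back to JP. \rn{Identify} is
Miller's rule for flex-flex patterns~\cite{miller}, with repeated arguments allowed.
What we add is the treatment of holes that keeps rows opaque, the splitting of an
iteration into two constraints, and the lower bound.

The second is to use polymorphism. Dougherty's combinatory
procedure~\cite{dougherty} is complete and finitely branching, and its answers may
contain type variables, much as ours contain rows. It builds combinator terms
instead of following rigid heads. Bentkamp et al.~\cite{lamsup} use type variables to
avoid enumerating types in their implementation of JP's iteration. The idea of
postponing a choice of types is thus not new. A type variable, however, stands for one
type, whereas a row also hides the number of bound variables. We borrow the name from
the row variables used in type inference for records, which originate with
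Wand~\cite{wand}.

The third is to avoid general flex-flex pairs. Huet~\cite{huet} postpones them, as does
optimistic superposition~\cite{optimistic}. For patterns~\cite{miller}, solid
terms~\cite{vbn}, and deterministic higher-order patterns~\cite{nm1}, they have most
general unifiers. Niederhauser and Middeldorp obtain a finitely branching procedure
for the last class~\cite{nm1}, and finite CSUs when its terms are linear and share no
variables~\cite{nm2}. Within their fragments, these results give smaller sets of
unifiers than our general procedure. Those that guarantee finite CSUs can serve as
oracles on constraints without rows.

\section{Conclusion}

We have shown that full unification of simply typed $\lambda$-terms admits a finitely
branching extension of Huet's procedure that never guesses a type. Types of unbounded
order cannot be kept out of a complete set of unifiers, even for a linear third-order
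problem, but they can be kept out of the search.

The procedure may still run forever and return redundant unifiers, and the number of
children of a state can be exponential in the number of parameters of its heads. We
have not implemented it and make no claim about running times. It would be useful to
adapt the lazy normalization of~\cite{vbn} to rows, and to find out whether a
superposition calculus can keep rows in its clauses, so that the chains never need to
be expanded.

\end{document}
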